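# Smaller Additive Violations for Degree Bounded Survivable Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract** For the minimum bounded degree Steiner network problem, we find in polynomial time a network of cost at most twice the optimum in which every vertex $v$ has degree at most $b_v+2r_{\max}+1$. Here $b_v$ is the degree bound of $v$ and $r_{\max}$ is the largest connectivity requirement. This improves the previous bound $b_v+3r_{\max}$ whenever $r_{\max}\ge2$. With a cost ratio $\alpha\ge4$, we obtain degrees at most $b_v+\frac{\alpha+1}{\alpha-1}r_{\max}+14$. Without costs this gives $b_v+r_{\max}+14$, which matches the integrality gap of the natural relaxation up to the additive constant. For Steiner trees we obtain cost ratio two with degrees at most $b_v+2$.

**Keywords** Approximation Algorithm · Steiner Network · Degree Bounds · Iterative Relaxation

## 1 Introduction

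An instance of the *minimum bounded degree Steiner network* problem consists of an undirected graph $G=(V,E)$ with edge costs $c_e\ge0$, integer degree bounds $b_v$, and integer requirements $r_{uv}$. A *Steiner network* is a subgraph $H$ containing $r_{uv}$ edge-disjoint $u$–$v$ paths for every pair $u,v$. We seek a cheapest Steiner network with $d_H(v)\le b_v$ for all $v$, and denote its cost by opt. Let $r_{\max}=\max r_{uv}\ge1$. The case $r_{\max}=1$ is the *Steiner forest* problem. In the *Steiner tree* problem, the requirement is one between any two vertices of a terminal set and zero otherwise.

Feasibility is already NP-hard, so the degree bounds have to be relaxed. An $(\alpha,\beta(b_v))$-approximation algorithm returns, in polynomial time, a Steiner network of cost at most $\alpha\cdot\mathrm{opt}$ with degrees at most $\beta(b_v)$.

Lau, Naor, Salavatipour and Singh [12] obtained the guarantee $(2,2b_v+3)$, and Louis and Vishnoi [16] lowered it to $(2,2b_v+2)$. The first additive guarantees are due to Lau and Singh [13]: $(2,b_v+6r_{\max}+3)$ in general, and $(2,b_v+3)$ for Steiner forests. To our knowledge, the best additive guarantee so far is the $(2,\min\{b_v+3r_{\max},2b_v+2\})$-approximation of Lau and Zhou [14]. Our first result lowers the coefficient of $r_{\max}$ at the same cost ratio.

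**Theorem 1** *The minimum bounded degree Steiner network problem has a $(2,\min\{b_v+2r_{\max}+1,\ 2b_v+4\})$-approximation algorithm. When $r_{\max}\ge2$, it also has a $(2,\min\{b_v+3r_{\max}-1,\ 2b_v+2\})$-approximation algorithm.*

The first guarantee gains $r_{\max}-1$ in the additive bound and gives up two in the multiplicative bound. The second improves the theorem of [14] with no such loss. If a larger cost is acceptable, the coefficient can be brought down to one.

**Theorem 2** *For every $\alpha\ge4$, the problem has an $\big(\alpha,\ b_v+\frac{\alpha+1}{\alpha-1}r_{\max}+14\big)$-approximation algorithm. In particular, if costs are ignored, a Steiner network with degrees at most $b_v+r_{\max}+14$ can be found in polynomial time.*

Lau and Zhou asked whether $(2,b_v+2)$ is achievable for Steiner forests. We answer this for trees.

**Theorem 3** *The minimum bounded degree Steiner tree problem has a $(2,b_v+2)$-approximation algorithm.*

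All three theorems hold relative to the linear programming relaxation of Section 2. Section 7 shows that rounding this relaxation can force a violation of $r_{\max}$ in general, and of two for Steiner trees. We do not settle the question of [14] for forests, and we do not know whether the coefficient one is attainable at cost ratio two.

### 1.1 Related Work

Iterative rounding originates in Jain's 2-approximation for Steiner networks without degree bounds [10]. Nagarajan, Ravi and Singh [18] simplified its analysis using fractional tokens, and their argument is one of our main tools.

Fürer and Raghavachari [3] achieved violation one for Steiner trees without costs. For spanning trees of optimal cost, Goemans [5] achieved violation two and Singh and Lau [20] violation one. Degree bounds have also been studied for element- and vertex-connectivity [2], for uniform edge-connectivity [11], and for traveling salesman problems [15].

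## 2 Technical Overview

We first fix the relaxation, and then describe what is new in each proof.

### 2.1 Iterative Rounding and Relaxation

Write $r=r_{\max}$. For $S\subseteq V$, let $\delta(S)$ be the set of edges leaving $S$, let $d(S)=|\delta(S)|$, and let $E(S)$ be the set of edges inside $S$. Let $\chi_S$ be the incidence vector of $\delta(S)$, and put $f(S)=\max_{u\in S,v\notin S}r_{uv}$, with $f(\emptyset)=f(V)=0$. Degree constraints are imposed on a set $W$, initially $V$:

$$
\text{(LP)}\qquad \min\ c\cdot x\quad\text{s.t.}\quad x(\delta(S))\ge f(S)\ \ \forall S\subseteq V,\qquad x(\delta(v))\le b_v\ \ \forall v\in W,\qquad 0\le x\le1.
$$

A set is *tight* if its cut constraint holds with equality. The function $f$ is *skew supermodular*: for all $X,Y$, the sum $f(X)+f(Y)$ is at most $f(X\cap Y)+f(X\cup Y)$ or at most $f(X-Y)+f(Y-X)$. This remains true after fixing some edges and subtracting their values from $f$, and the resulting programs are solvable in polynomial time [10]. Uncrossing gives the following description of extreme points.

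**Lemma 1 ([12], Lemma 2.3)** *Let $f$ be skew supermodular, and let $x$ be an extreme point of (LP) with $0<x_e<1$ for all $e$. There are a laminar family $\mathcal L$ of tight sets and a set $T\subseteq W$ of vertices with tight degree constraints such that the vectors $\chi_S$ ($S\in\mathcal L$) and $\chi_v$ ($v\in T$) are linearly independent and $|E|=|\mathcal L|+|T|$.*

An edge is *heavy* if $x_e\ge\frac12$ and *light* otherwise. Following [14], its *gap* is $y_e=1-x_e$. Dropping the constraint of a vertex increases its degree by at most the total gap of its edges.

### 2.2 Analysis

The proofs in [13,14] pass tokens up the laminar family, and each set needs only a constant surplus. A constrained vertex can lose gap $r$ through each tight cut adjacent to it. The bound $3r$ comes from a vertex adjacent to three such cuts.

We view $\mathcal L$ as an unrooted tree and consider the subtree spanned by $W$, which we call the *core*. The fractional tokens of [18] pay for everything outside the core. The average degree in the core is below two, and its leaves can pay for its branching nodes. This gives Theorem 1.

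For Theorem 2 we determine where the gap is lost. If all edges avoiding $W$ are small, it is lost mostly in pairs of edges of value exactly $\frac12$. Fixing these pairs in cycles leads to a half-integral solution with small violation. We round that solution using the odd-vertex pairing theorem of Nash-Williams [19].

For Theorem 3 we spend the factor two at the start. We move to a polyhedron in which the tight connectivity constraints have rank below $|V|$, and proceed as for spanning trees [5,20].

## 3 Algorithm and Analysis

Algorithm 1 is the algorithm of [14] with a different threshold in step (c). It has integer parameters $g$ and $\gamma$ satisfying

$$
g\ge2r+1,\qquad 2\le\gamma\le r+1,\qquad\text{and}\qquad \gamma\ge4\ \text{ or }\ g\ge3r-1. \tag{1}
$$

> **Algorithm 1**
> 1. Set $H\leftarrow\emptyset$ and $W\leftarrow V$.
> 2. While $H$ is not a Steiner network, find an optimal extreme point $x$ of (LP) on the remaining edges, with requirements $f(S)-d_H(S)$. Perform one of the following steps.
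>    - (a) Delete an edge with $x_e=0$.
>    - (b) Move an edge with $x_e=1$ to $H$, and decrease the bounds of its ends by one.
>    - (c) Remove from $W$ a vertex $v$ with $d(v)\le\min\{b_v+g,\,2b_v+\gamma\}$.
>    - (d) Move to $H$ a heavy edge with no end in $W$.
> 3. Return $H$.

**Lemma 2** *Under (1), one of the steps (a)–(d) applies in every iteration.*

*Proof of Theorem 1.* After each step, the remaining coordinates of $x$ are feasible for the next program. Only edges of value at least $\frac12$ are bought, so the cost is at most twice the initial LP value.

Suppose that $v$ leaves $W$ with residual bound $b'_v$. It has $b_v-b'_v$ edges in $H$ at that time, and receives at most $\min\{b'_v+g,2b'_v+\gamma\}$ more. Its final degree is therefore at most $\min\{b_v+g,2b_v+\gamma\}$. A vertex that stays in $W$ obeys its bound.

The choice $(g,\gamma)=(\max\{2r+1,3r-1\},2)$ gives the second guarantee, and also the first when $r\le2$. For $r\ge3$, the choice $(2r+1,4)$ gives the first. □

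To prove Lemma 2, suppose that no step applies. Then $0<x_e<1$ for all $e$, and every heavy edge has an end in $W$. By Jain's theorem [10] there is a heavy edge, so $W\ne\emptyset$. Take $\mathcal L$ and $T$ from Lemma 1. Each value $x(\delta(S))$, $S\in\mathcal L$, is an integer and is at most $r$.

Let $W_1=\{w\in W: d(w)>2b_w+\gamma\}$ and $W_2=W-W_1$. A vertex $w\in W_1$ has at least $\gamma+2$ light edges. Otherwise it would have at least $2b_w$ heavy edges and further edges besides, forcing $x(\delta(w))>b_w$. A vertex $w\in W_2$ has $y(\delta(w))\ge g+1\ge2r+2$.

We move each $w\in T\cap W_1$ from $T$ into $\mathcal L$ as a singleton. This preserves laminarity, independence, integrality of the cut values, and $|E|=|\mathcal L|+|T|$. Now $T\subseteq W_2$.

**Tokens.** We use the rule of [13]. A heavy edge with exactly one end in $W$ gives two tokens to its other end. Every other edge gives one token to each end. Let $t(X)$ be the number of tokens on a vertex set $X$, so that $t(V)=2|E|$.

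**The core.** Form a tree on $\mathcal L\cup\{V\}$ by joining each set to its parent. A vertex is *owned* by the smallest set containing it. Deleting a tree edge splits the vertices, according to their owners, into the two sides of the corresponding cut of $\mathcal L$. The *core* is the smallest subtree containing all owners of vertices of $W$. Let $N$ be its number of nodes.

For a core node $\nu$, let $m_\nu$ be its degree in the core. Delete all core edges, and consider the component containing $\nu$. Let $n_\nu$ be its number of tree edges, and let $V_\nu$ be the set of vertices owned by its nodes. The sets $V_\nu$ partition $V$. Define the *excess*

$$s_\nu=t(V_\nu)-2n_\nu .$$

Since $\sum_\nu n_\nu=|\mathcal L|-(N-1)$, we have

$$
\sum_\nu s_\nu=2|T|+2(N-1). \tag{2}
$$

**Lemma 3** *If $m_\nu=0$, then $s_\nu>2|T|$. If $m_\nu\ge1$, then*
$$s_\nu\ge2|T\cap V_\nu|+2+\gamma(2-m_\nu).$$

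If $N=1$, Lemma 3 contradicts (2) directly. If $N\ge2$, then $\sum_\nu(2-m_\nu)=2$, so Lemma 3 gives $\sum_\nu s_\nu\ge2|T|+2N+2\gamma$. This again contradicts (2), and Lemma 2 follows.

## 4 Proof of Lemma 3

### 4.1 Two counting lemmas

This subsection will be reused in Section 5. It relies only on three facts: $0<x<1$, every heavy edge has an end in $W$, and the cuts of $\mathcal L$ are independent and have integer values. The first lemma is the argument of [18], restricted to one branch of the tree.

**Lemma 4** *Let $U\cap W=\emptyset$. Let $\mathcal M\ni U$ be a laminar family of subsets of $U$ whose cuts are linearly independent and have integer values. Then $|\mathcal M|\le|E(U)|+x(\delta(U))$.*

*Proof* For $S\in\mathcal M$, consider the nonzero vector $\chi_S-\sum_R\chi_R$, where $R$ ranges over the children of $S$. An edge with coefficient $1$, $-1$ or $-2$ pays $S$ the amount $x_e$, $1-x_e$ or $1-2x_e$, respectively. Negative coefficients occur only on $E(U)$, whose edges are light, so all payments are positive. Their sum is congruent to $x(\delta(S))-\sum_Rx(\delta(R))$ modulo one. Hence $S$ receives a positive integer.

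An edge of $\delta(U)$ pays $x_e$ once. For $e\in E(U)$, let $S$ be the smallest set containing both ends, and suppose that $i$ of the ends lie in children of $S$. If $i=0$, then $e$ pays nothing. Otherwise it pays $1-ix_e$ to $S$ and $x_e$ for each of those $i$ ends, for a total of one. □

Put $\psi_e=1-2x_e$ for light edges and $\psi_e=2-2x_e$ for heavy edges. Then $0<\psi_e\le1$, and $\psi(\delta(S))$ is twice the corequirement of [13]. If $\delta(S)$ is nonempty and has integer value, then $\psi(\delta(S))$ is a positive integer with the same parity as the number of light edges in $\delta(S)$.

Fix a core node $\nu$, and write $m=m_\nu$. We use the following sets.

- $R_1,\dots,R_m$ are the far sides of the core edges at $\nu$. They partition $V-V_\nu$.
- $U_1,\dots,U_p$ are the far sides of the other tree edges at $\nu$. They avoid $W$.
- $O$ is the set of vertices outside $W$ that are owned by $\nu$.
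- $Z=V_\nu-W=O\cup U_1\cup\dots\cup U_p$.

An edge $e$ gives $\psi_e+2x_e$ tokens to an end outside $W$. Thus $t(U_i)=2|E(U_i)|+2x(\delta(U_i))+\psi(\delta(U_i))$. Apply Lemma 4 to the far sides of the tree edges in the branch of each $U_i$. This gives

$$
s_\nu\ge t(W\cap V_\nu)+\sigma_\nu,\qquad\text{where}\quad \sigma_\nu=t(O)+\sum_{i}\psi(\delta(U_i)). \tag{5}
$$

The number $\sigma_\nu$ is a nonnegative integer. Every edge of $\delta(Z)$ contributes at least $\psi_e$ to it.

**Lemma 5** *Let $A,B$ partition $V-Z$. Suppose that $x(\delta(A))$ and $x(\delta(B))$ are integers, and that $\chi_A,\chi_B,\chi_{U_1},\dots,\chi_{U_p}$ are linearly independent. Then:*

1. *$\sigma_\nu\ge2$.*
2. *The heavy edges between $A$ and $Z$ have total $\psi$-value at most $\sigma_\nu-1$.*
3. *If $p=1$ and $t(O)=0$, then the total $\psi$-value of the edges between $A$ and $U_1$ is a positive integer.*

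*Proof* Suppose first that $t(O)=0$, so that no edge has an end in $O$. Let $F_A$ consist of the edges joining $A$ to some $U_i$ and the edges joining two different sets $U_i$. Define $F_B$ in the same way. The vector $\chi_A-\chi_B+\sum_i\chi_{U_i}$ is twice the incidence vector of $F_A$. Hence $F_A\neq\emptyset$ and $2x(F_A)$ is an integer, so $\psi(F_A)$ is a positive integer. The same holds for $F_B$. Since $\psi(F_A)+\psi(F_B)=\sigma_\nu$, all three claims follow.

Now suppose that an edge $e$ has an end in $O$. If $e$ is heavy, this end contributes $2\ge\psi_e+1$ to $\sigma_\nu$. If $e$ is light, it contributes one and is not among the edges of claim 2. Either way, claim 2 holds. Finally, if $\sigma_\nu=1$, then $p=0$ and $e$ is the only edge meeting $Z$. This gives $x(\delta(A))-x(\delta(B))=\pm x_e$, which is not an integer. □

### 4.2 The general case

Write $s=s_\nu$ and $\sigma=\sigma_\nu$. Put

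$$j=|W_1\cap V_\nu|,\qquad k=|W_2\cap V_\nu|,\qquad \ell=t(W_2\cap V_\nu).$$

By (5), $s\ge(\gamma+2)j+\ell+\sigma$. Let $Y=\sum_{w\in W_2\cap V_\nu}y(\delta(w))$, so that $Y\ge(g+1)k$. The edge ends counted in $Y$ are of three kinds.

- Ends that receive a token. There are $\ell$ of them, each with gap less than one.
- Ends of heavy edges going to $Z$. Let $\eta$ be the total $\psi$-value of these edges. Their total gap is $\eta/2$, and $\eta\le\sigma$.
- Ends of heavy edges going to $R_i-W$ for some $i$. Let $h$ be their number. Each has gap at most $\frac12$.

A singleton added to $\mathcal L$ in Section 3 receives no edge of the third kind. Every other $R_i$ has cut value at most $r$ and receives at most $2r$ of them. Hence $h\le2mr$, and

$$
Y\le\ell+\frac{\eta+h}{2},\qquad\text{strictly if }\ell>0. \tag{6}
$$

It follows that

$$
\ell+\sigma\ \ge\ Y-\frac h2\ \ge\ 2k+(2k-m)r. \tag{7}
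$$

The first inequality in (7) is strict whenever $Y>h/2$, since then $\ell>0$ or $\sigma>\sigma/2$.

We call $\nu$ *critical* if $j=0$, $k=1$, the vertex of $W\cap V_\nu$ belongs to $T$, and $1\le m\le3$. Critical nodes are treated in Section 4.3. Assume here that $\nu$ is not critical.

*Case $m=0$.* We have $s\ge(\gamma+2)j+(2r+2)k>2|W|\ge2|T|$.

*Case $m\ge3$.* The required bound is at most $2k+6-2m$. If $2k\ge m$, then (7) gives $s\ge2k$, which suffices. If $2k<m$, the required bound is nonpositive unless $k=1$, $m=3$ and $T\cap V_\nu\neq\emptyset$, in which case it is at most two. As $\nu$ is not critical, we then have $j\ge1$ and $s\ge4$.

*Case $m\in\{1,2\}$.* There are four possibilities.

- If $j\ge1$, then $s\ge\gamma+2+2k$, using (7) when $k\ge1$. This suffices.
- If $j=k=0$, then $m=2$, because every leaf of the core owns a vertex of $W$. Lemma 5 with $A=R_1$ and $B=R_2$ gives $s\ge2$.
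- If $j=0$ and $k\ge2$, then (7) gives $s>2k+(4-m)r$. For $m=2$ this is at least $2k+2$. For $m=1$ we get $s\ge2k+3r+1\ge2k+2+\gamma$.
- If $j=0$ and $k=1$, then $T\cap V_\nu=\emptyset$, and (7) gives $s\ge3+(2-m)r\ge2+\gamma(2-m)$.

### 4.3 Critical nodes

Let $W\cap V_\nu=\{w\}$, where $w\in T$. We first claim that

$$
\text{if }m=1\text{ or }h\ge2mr-1,\text{ then }\sigma\ge2\text{ and }\eta\le\sigma-1. \tag{8}
$$

If $h\ge2mr-1$, all but at most one of the sets $R_i$ receive $2r$ heavy edges from $w$, and these edges make up their entire cuts. So under either hypothesis, no edge joins two different sets $R_i$. For $B=\bigcup_iR_i$ we therefore have $\chi_B=\sum_i\chi_{R_i}$. Since $w\in T$, Lemma 5 applies with $A=\{w\}$, which proves (8).

*Case $m=3$.* We need $s\ge4-\gamma$, which is trivial if $\gamma\ge4$. Otherwise $Y\ge3r$ by (1). If $h\le6r-2$, then (7) gives $s>1$. If $h\ge6r-1$, then (8) gives $s\ge2$.

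*Case $m=2$.* We need $s\ge4$. If $h\le4r-2$, then (7) gives $s>3$. Otherwise (6) and (8) give $\ell+\sigma/2\ge5/2$ and $\sigma\ge2$. Hence $s\ge7/2$, and $s$ is an integer.

*Case $m=1$.* Since $\gamma\le r+1$, it suffices to show that $s\ge r+5$.

Suppose that $h\le2r-1$. By (6) and (8), $\ell+\sigma/2\ge r+3$, strictly if $\ell>0$. If $\ell>0$, then $\sigma\ge2$ gives $s>r+4$. If $\ell=0$, then $s\ge2r+6$.

Suppose that $h=2r$. Then all other edges at $w$ go to $Z$, and their total gap is at least $r+2$. For each of them, $2y_e$ equals $\psi_e$ plus the number of tokens that it gives to $w$. Thus $s\ge\ell+\sigma\ge2r+4\ge r+5$.

This proves Lemma 3. □

## 5 Proof of Theorem 2

The algorithm has two stages. Put $\Delta=\frac{2r}{\alpha-1}+13$.

**Lemma 6** *For $\alpha\ge4$, one can find in polynomial time a vector $z\in\{0,\frac12,1\}^E$ that satisfies all cut constraints and has $z(\delta(v))\le b_v+\Delta$ for all $v$. Its support costs at most $\alpha$ times the value of (LP).*

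**Lemma 7** *Given $z\in\{0,\frac12,1\}^E$ satisfying all cut constraints, one can find in polynomial time a Steiner network $H$ in the support of $z$ with $d_H(v)\le z(\delta(v))+r+\frac12$ for all $v$.*

Together these give the first statement of Theorem 2. For the second, take $\alpha=2r+2$ and use the integrality of degrees.

### 5.1 Proof of Lemma 6

Every edge is either *live* or *fixed*. The vector $x$ includes the fixed values, and tightness refers to the original function $f$.

A *link* is a pair of live edges $uw,u'w'$ of value $\frac12$, with $w,w'\in W$, for which there is a *witness*. A witness is a tight set $U\supseteq\{u,u'\}$ that avoids $W$ and meets no other live edge. We allow $u=u'$ and $w=w'$. The existence of a witness can be tested with one minimum cut computation per requirement pair.

The links define a multigraph on $W$, with one edge $ww'$ for each link. Loops and pairs of parallel edges count as cycles.

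> **Algorithm 2**
> 1. Make all edges live, and set $W\leftarrow V$.
> 2. While there is a live edge, find an optimal extreme point $x$ of (LP) with the fixed edges held at their values. Perform the first applicable step.
>    - (a) Fix a live edge with $x_e\in\{0,1\}$ at that value.
>    - (b) Fix at $1$ a live edge with $x_e\ge1/\alpha$ and no end in $W$.
>    - (c) If the links contain a cycle, fix at $\frac12$ both edges of every link on the cycle.
>    - (d) Remove from $W$ a vertex whose live edges have total gap at most $\Delta$.
> 3. Return the vector $z$ of fixed values.

Each program is feasible, by the previous solution. An edge is fixed at a positive value only when $x_e\ge1/\alpha$, which gives the cost bound. Edges at vertices of $W$ are fixed at their current values, so step (d) gives the degree bound. It remains to show that some step always applies.

**Lemma 8** *In every iteration, the cut of each tight set contains an even number of edges fixed at $\frac12$. Distinct links have no common edge.*

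*Proof* Assume the parity statement in the current iteration, and let $uw,u'w'$ be a link with witness $U$. We claim that no tight set $X$ separates $u$ from $u'$, either now or, if the link is fixed now, in any later iteration.

Suppose that $X$ does. The values of the edges meeting $U$ have not changed, so $U$ is tight. By skew supermodularity, $U\cap X$ or $U-X$ is tight. This subset of $U$ is also tight in the current iteration, and it contains exactly one of $u,u'$. Its cut then contains exactly one live edge, of value $\frac12$, and an even number of fixed half edges. Its value is not an integer, a contradiction.

If another link shared exactly one edge with this one, its witness would separate $u$ from $u'$. So links are edge-disjoint.

A fixed cycle of links becomes a closed walk when the pairs $uu'$ are added to it. No tight set separates such a pair, so every tight cut contains an even number of the cycle's edges. The lemma follows by induction on the iterations. □

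Suppose that none of (a)–(c) applies. From now on we consider only live edges. Apply Lemma 1 to the residual program. By Lemma 8, the cuts of $\mathcal L$ have integer values, and these are at most $r$. Edges avoiding $W$ have value less than $1/\alpha\le\frac14$.

We have $W\neq\emptyset$. Otherwise all edges would be light, and Lemma 4, applied to the maximal sets of $\mathcal L$, would give $|\mathcal L|<|E|$.

Define the tokens and the core as in Section 3, but without adding singletons to $\mathcal L$. Then (2), (5) and Lemma 5 hold. A *chain node* is a core node with $m_\nu=2$ and $V_\nu\cap W=\emptyset$. It has $s_\nu\ge\sigma_\nu\ge2$ by Lemma 5. Call it *neutral* if $s_\nu=2$.

**Lemma 9** *Let $\nu$ be neutral, and suppose that no light edge joins $V_\nu$ to $W$. Then either every heavy edge meeting $V_\nu$ has gap less than $1/\alpha$, or the edges meeting $V_\nu$ form a link.*

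*Proof* Every light edge meeting $V_\nu$ has $\psi$-value greater than $1-2/\alpha\ge\frac12$. Suppose that a heavy edge $e$ meeting $V_\nu$ has $y_e\ge1/\alpha$, that is, $\psi_e\ge2/\alpha$. Then no edge set of total $\psi$-value one contains both $e$ and one of these light edges.

If $e$ had an end in $O$, then $\sigma_\nu=2$ would make it the only edge meeting $V_\nu$. This is impossible, as $x(\delta(R_1))-x(\delta(R_2))$ is an integer. So $e\in\delta(U)$ for some $U=U_i$. The value $\psi(\delta(U))$ cannot be one, since by parity $\delta(U)$ would then contain a light edge. Hence $\psi(\delta(U))=2$, $p=1$ and $t(O)=0$.

By Lemma 5, the edges from $U$ to $R_1$ have total $\psi$-value one, as do those from $U$ to $R_2$. The group containing $e$ has no light edge, and the other group has at most one. By parity, all edges of $\delta(U)$ are heavy. Their total gap is therefore one.

Since $s_\nu=\sigma_\nu$, Lemma 4 holds with equality for $U$. In its proof, every set then receives exactly one, and every edge of $E(U)$ has a negative coefficient at some set.

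Suppose that $E(U)\neq\emptyset$, and take a maximal set $S$ at which some coefficient is negative. By maximality $\delta(S)\subseteq\delta(U)$, so all edges of $\delta(S)$ are heavy. Thus $S$ receives one payment strictly between $\frac12$ and $1$, and every other payment to it is at least $\frac12$. These cannot sum to one. Hence $E(U)=\emptyset$.

A minimal set $S$ of the branch receives $x(\delta(S))=1$, so $\delta(S)\subseteq\delta(U)$ consists of two edges of value $\frac12$. They account for the whole gap of $\delta(U)$. Therefore they are the only edges meeting $V_\nu$, and they form a link with witness $U$. □

Put $\hat s_\nu=s_\nu-2$ for chain nodes and $\hat s_\nu=s_\nu$ for all other core nodes. At most $|W|$ core nodes own vertices of $W$, and they include all leaves of the core. So there are at most $2|W|$ non-chain nodes, and (2) gives $\sum_\nu\hat s_\nu\le6|W|$. A chain node that is not neutral has $\sigma_\nu\le s_\nu\le3\hat s_\nu$. Together with (5), this yields

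$$
2t(W)+\frac12\sum_{\nu\text{ not neutral}}\sigma_\nu\ \le\ 2\sum_\nu\hat s_\nu\ \le\ 12|W|. \tag{9}
$$

We now bound $\sum_{w\in W}y(\delta(w))$. Edge ends that receive a token contribute at most $t(W)$. The other ends belong to heavy edges from $W$ to some set $V_\nu-W$. For each $\nu$, these edges have total gap at most $\sigma_\nu/2$. We group them by the type of $\nu$, using Lemma 9.

- Nodes that are not neutral contribute at most the second term on the left of (9).
- Neutral nodes joined to $W$ by a light edge contribute at most one each. There are at most $t(W)$ of them.
- Neutral nodes whose edges form a link contribute one each. There are fewer than $|W|$ of them, since the links contain no cycle.
- At the remaining neutral nodes, every heavy edge has $y_e\le x_e/(\alpha-1)$. Each such edge leaves $V_\mu$ for a node $\mu$ owning a vertex of $W$, and $x(\delta(V_\mu))\le m_\mu r$. All other core nodes have degree at least two, so the degrees $m_\mu$ sum to at most $2|W|$. These edges contribute at most $2r|W|/(\alpha-1)$.

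By (9), the total gap is at most $\Delta|W|$. Hence step (d) applies, and Lemma 6 is proved. □

### 5.2 Proof of Lemma 7

Let $\lambda(p,q)$ be the value of a minimum $p$–$q$ cut under the current vector $z$. Let $F$ be the set of edges of value $\frac12$.

Nash-Williams [19] proved that every multigraph $G'$ has a perfect matching $M$ on its odd-degree vertices, possibly using new edges, such that

$$d_M(X)\le d_{G'}(X)-2\lfloor\lambda_{G'}(p,q)/2\rfloor\qquad\text{whenever }p\in X,\ q\notin X.$$

Such a matching can be found in polynomial time [4]. Take the multigraph with edge multiplicities $2z$. Then all degrees in $F+M$ are even, and

$$
\tfrac12\,d_M(X)\le z(\delta(X))-\lfloor\lambda(p,q)\rfloor\qquad(p\in X,\ q\notin X). \tag{10}
$$

We recompute $M$ whenever $z$ changes.

Initially every vertex is *active*. At each inactive vertex, pair up the incident edges of $F+M$ arbitrarily. Following these pairs from an edge at an active vertex gives a *trail*, which stops as soon as it reaches an active vertex.

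Consider a trail that starts at $v$ with an edge $e\in F$ and ends at $w$. Suppose that $w=v$ or $\lambda(v,w)\ge r+\frac12$. To *break* the trail, set $z_e=0$ and raise all its other edges in $F$ to one.

**Lemma 10** *Breaking a trail does not decrease $\min\{r,\lfloor\lambda(p,q)\rfloor\}$ for any pair $p,q$.*

*Proof* Let $X$ separate $p$ from $q$. Its cut loses at most $\frac12$, and only if it contains $e$. If $X$ separates $v$ from $w$, the cut retains value at least $r$. Otherwise a cut containing $e$ contains a second edge of the trail. If that edge is in $F$, its increase compensates for the loss. If it is in $M$, the cut had value at least $\lfloor\lambda(p,q)\rfloor+\frac12$ by (10). □

If $w\ne v$, breaking the trail lowers $z(\delta(v))$ by $\frac12$ and raises $z(\delta(w))$ by at most $\frac12$. If $w=v$, it does not raise $z(\delta(v))$. No other active vertex is affected. Call an active vertex *marked* if $z(\delta(v))$ exceeds its initial value.

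We maintain a stack $V=X_0\supsetneq X_1\supsetneq\dots\supsetneq X_t$. When a set $X_i$ with $i\ge1$ is pushed, it is a minimum cut of value at most $r$ between some $p_i\in X_i$ and $q_i\notin X_i$. While $X_i$ is on the stack, only edges inside $X_i$ will change. Two properties therefore persist.

- **(P1)** If $X_i\subseteq X\subseteq V-q_i$, then $z(\delta(X))\ge z(\delta(X_i))$. Indeed, neither value changes.
- **(P2)** At most $2r$ edges of $F+M$ leave $X_i$. By Lemma 10, $\lfloor\lambda(p_i,q_i)\rfloor\ge\lfloor z(\delta(X_i))\rfloor$. So by (10), no edge of $M$ leaves $X_i$ if $z(\delta(X_i))$ is an integer. Otherwise at most one does, and at most $2r-1$ edges of $F$ do.

Property (P2) is trivial for $X_0$. Repeat the following steps until no vertex is active.

1. Pop sets from the stack until $X_t$ contains an active vertex. Let $v$ be a marked vertex of $X_t$ if there is one, and any active vertex of $X_t$ otherwise.
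2. If $v$ has at most $2r$ edges in $F$, make it inactive and start the next round.
3. Otherwise choose a trail that starts at $v$ with an edge of $F$ and stays inside $X_t$. Let $w$ be its other end.
4. If $w=v$ or $\lambda(v,w)\ge r+\frac12$, break the trail. Otherwise take a minimum $v$–$w$ cut $X$, with $q_t\notin X$ if $t\ge1$, and push $X\cap X_t$.

The trail in step 3 exists by (P2). To see this, assign to each edge at $v$ whose trail leaves $X_t$ the first edge by which it leaves. These edges are distinct, even for the two ends of a closed trail.

The set pushed in step 4 contains exactly one of $v,w$. For $t\ge1$, submodularity and (P1) give

$$z(\delta(X\cap X_t))\le z(\delta(X))+z(\delta(X_t))-z(\delta(X\cup X_t))\le z(\delta(X)).$$

So in all cases it is a minimum $v$–$w$ cut, and its value is at most $r$.

We claim that each layer $X_i-X_{i+1}$, with $X_{t+1}=\emptyset$, contains at most one marked vertex, and that its degree exceeds the initial value by only $\frac12$. A push splits a layer, and a pop merges a layer with one that has no active vertex. Both preserve the claim. When a trail with $w\neq v$ is broken, $w$ is unmarked beforehand by the choice of $v$, and $v$ is unmarked afterwards. A closed trail raises no active degree. This proves the claim.

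When $v$ becomes inactive, its degree in the support is at most $z(\delta(v))+r$. By the claim, this exceeds the initial value of $z(\delta(v))$ by at most $r+\frac12$. The support never grows, and by Lemma 10 the final support $H$ is a Steiner network.

There are at most $|E|$ breaks and $|V|$ deactivations. Between two consecutive such events there are at most $|V|$ pushes, because a pushed set contains an active vertex. The running time is therefore polynomial. □

## 6 Proof of Theorem 3

Let $K$ be the terminal set, with $|K|\ge2$. A *packing* is a family $\mathcal P$ of disjoint vertex sets that each meet $K$ and together cover $K$. Define

$$
\mathcal Q(G,K)=\Big\{z\ge0:\ \sum_{X\in\mathcal P}z(\delta(X))\ge2(|\mathcal P|-1)\ \text{ for all packings }\mathcal P\Big\}.
$$

A *path tree* is obtained from a spanning tree on $K$ by replacing each tree edge with a simple path of $G$ between its ends. We identify it with the sum of the incidence vectors of these paths. Part 1 of the next lemma is a polyhedral form of the moat-growing analysis of the spanning tree heuristic [1,6,7].

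**Lemma 11** *Suppose that $K$ lies in one component of $G$.*

1. *$\mathcal Q(G,K)$ is the convex hull of the path trees plus $\mathbb R^E_+$. Linear functions can be optimized over it in polynomial time.*
2. *At a point $z\in\mathcal Q(G,K)$ with all coordinates positive, the tight packing constraints have rank at most $|V|-1$.*

*Proof* A path tree has at least $|\mathcal P|-1$ paths joining different members of a packing $\mathcal P$. Each contributes at least two to the constraint, so path trees lie in $\mathcal Q(G,K)$.

Fix any lengths $c\ge0$. For $\tau\ge0$, join two terminals if their distance is at most $2\tau$. For each resulting component, take the set of vertices within distance $\tau$ of it. These sets form a packing $\mathcal P_\tau$. Let $\tau^*$ be the first time at which $|\mathcal P_\tau|=1$. By Kruskal's algorithm, a cheapest path tree costs $L=\int_0^{\tau^*}2(|\mathcal P_\tau|-1)\,d\tau$.

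Suppose that the ends of an edge $e$ are at distances $p\le q$ from $K$. The edge lies in one cut of $\mathcal P_\tau$ when $p\le\tau<q$, in at most two when $q\le\tau<(p+q+c_e)/2$, and in none otherwise. Hence

$$
\int_0^{\tau^*}\sum_{X\in\mathcal P_\tau}\chi_X\,d\tau\le c. \tag{11}
$$

It follows that $c\cdot z\ge L$ for all $z\in\mathcal Q(G,K)$. Every nonnegative objective is thus minimized by a path tree, which proves part 1.

For part 2, let $c$ be a nonnegative combination of the constraint vectors that are tight at $z$. Then $z$ minimizes $c$, so $c\cdot z=L$. Since $z>0$, equality holds in (11).

The number of sets in $\mathcal P_\tau$ plus the number of uncovered vertices lies between $2$ and $|V|$ for $\tau<\tau^*$, and it drops whenever $\mathcal P_\tau$ changes. So $c$ is a combination of at most $|V|-1$ packing vectors. The cone of tight constraints is therefore covered by finitely many subspaces of dimension at most $|V|-1$. Being convex, it lies in one of them. □

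By part 1, a coordinatewise minimal point $z$ of $\mathcal Q(G,K)$ is a convex combination of path trees. Let $X$ avoid $K$ and let $v\in X$. A simple path between terminals that visits $v$ uses two edges at $v$ and at least two edges of $\delta(X)$. Thus

$$
2z_e\le z(\delta(v))\le z(\delta(X))\qquad\text{for all }e\in\delta(v). \tag{12}
$$

Let $x$ be an optimal solution of (LP), and delete the vertices with $b_v=0$. Fix $\rho\in K$. Enlarge $K$ to include every vertex whose minimum cut to $\rho$ under $x$ is at least one.

**Lemma 12** *There is a point $z\in\mathcal Q(G,K)$ with $z\le2x$ and $z(\delta(v))\le b_v+1$ for all $v$.*

*Proof* Replace each edge $e$ by two opposite arcs of capacity $x_e$. Every set $X\subseteq V-\rho$ that meets $K$ has out-capacity at least one. Lower the capacities of arcs leaving terminals until they are minimal subject to this condition.

Arcs leaving $\rho$ now have capacity zero. For a terminal $v\ne\rho$, we use an argument of Lovász [17]. Each positive arc leaving $v$ leaves a subset of $V-\rho$ that contains $v$ and has out-capacity exactly one. By submodularity, such sets are closed under intersection. All these arcs leave the smallest one, so $v$ has out-capacity at most one.

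Let $z_e$ be the total capacity of the two arcs of $e$. Then $z\le2x$, and $z(\delta(v))\le b_v+1$ for $v\in K$.

At every nonterminal, the out-capacity is at least the in-capacity. Summed over the sets of a packing $\mathcal P$, the in-capacity is therefore at least the out-capacity, which is at least $|\mathcal P|-1$. Hence $z\in\mathcal Q(G,K)$.

Replace $z$ by a minimal point below it. A nonterminal $v$ lies in a set $X\subseteq V-\rho$ with $x(\delta(X))<1$, and this set avoids $K$. By (12), $z(\delta(v))<2\le b_v+1$. □

The algorithm contracts the edges that it buys. We call the vertices of the contracted graph *nodes*. Degree constraints continue to refer to original vertices and their remaining edges.

> **Algorithm 3**
> 1. Set $H\leftarrow\emptyset$, $W\leftarrow V$, and $B_v\leftarrow b_v+1$ for all $v$.
> 2. While there are at least two terminal nodes, minimize $c\cdot z$ over $\mathcal Q(G,K)$ subject to $z(\delta(v))\le B_v$ for $v\in W$. Among the optima, take an extreme point $z$ minimizing $z(E)$. Perform one of the following steps.
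>    - (a) Delete an edge with $z_e=0$.
>    - (b) Remove from $W$ a vertex with $d(v)\le B_v+1$.
>    - (c) Add to $H$ an edge with $z_e\ge1$, and decrease $B$ by one at its two original ends. Contract it, delete loops, and make the new node a terminal.
> 3. Return $H$.

The point $z$ can be computed in polynomial time by Lemma 11 and the equivalence of optimization and separation [8]. It is minimal in $\mathcal Q(G,K)$, so (12) applies.

The remaining coordinates of $z$ stay feasible after step (c). To see this, take a packing of the contracted graph, and undo the contraction in the set $X$ containing the new node. If $X$ contains an old terminal, we obtain an old packing. Otherwise the other sets form an old packing, and $z(\delta(X))\ge2z_e\ge2$ by (12).

By induction and Lemma 12, the cost of $H$ is at most $2c\cdot x$. The degrees are at most $b_v+2$ by step (b). It remains to prove the following.

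**Lemma 13** *One of the steps of Algorithm 3 applies in every iteration.*

*Proof* Suppose not. Then $0<z_e<1$ for all $e$. Every $v\in W$ has $d(v)\ge B_v+2$, so $B_v\ge1$ and $d(v)\ge3$. Discard isolated nodes, which are nonterminals, and let $n$ be the number of remaining nodes.

Let $T$ be the set of vertices with tight degree constraints, omitting each $v$ for which $B_v=1$ and $\delta(v)$ is the entire cut of a terminal node $X$. The constraint vector of an omitted vertex is proportional to that of the tight packing formed by $X$ and its complement. Since $z$ is an extreme point, Lemma 11 gives $|E|\le n-1+|T|$.

We claim that a node containing $j$ vertices of $T$ has degree at least $2j+2$.

- Let $j=0$. A terminal node has cut value at least one, and hence at least two edges. A nonterminal node has at least two edges by (12).
- Let $j\ge2$. The degree is at least $3j\ge2j+2$.
- Let $j=1$, with $v\in T$ in the node. If the node had degree three, then $\delta(v)$ would be its entire cut and $B_v=1$. A nonterminal node is an uncontracted vertex with $B_v=b_v+1\ge2$, so the node would be a terminal. But then $v$ would have been omitted from $T$.

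Summing over the nodes gives $|E|\ge n+|T|$, a contradiction. □

## 7 Hard examples for the linear program

The first example joins in series several copies of the complete bipartite example of Lau and Singh [13].

**Proposition 1** *For every $r\ge1$ there is an instance with $r_{\max}=r$ for which (LP) is feasible, but every Steiner network has a vertex of degree at least $b_v+r$.*

*Proof* Take vertices $w_0,\dots,w_r$. For each $1\le i\le r$, add a layer of $2r$ vertices adjacent to $w_{i-1}$ and $w_i$. The requirement is $r$ between any two of the $w_i$, and one between all other pairs. Set $x_e=\frac12$ on every edge and $b_v=x(\delta(v))$. Then $x$ is feasible, and the bounds of the $w_i$ sum to $2r^2$.

A Steiner network uses an edge at every layer vertex, and both edges at $r$ or more vertices of each layer. The degrees of the $w_i$ therefore sum to at least $3r^2$. Some $w_i$ exceeds its bound by at least $r^2/(r+1)>r-1$. □

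For Steiner trees, take a 3-connected cubic graph with no Hamiltonian path [9]. Make every vertex a terminal with $b_v=1$. The vector $x\equiv\frac13$ is feasible, while every spanning tree has a vertex of degree three.

Thus, relative to (LP), the violation in Theorem 3 is optimal, and the violation in Theorem 2 without costs is optimal up to the additive constant.
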